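# Unit-free inference for split-plot designs with different dimensions: an exact Welch–James correction and the detection rate of every hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groups with different dimensions need not share a unit of measurement. We therefore ask which departures from a linear hypothesis can be detected when they are measured in Mahalanobis distance, which does not depend on units. The hypothesis matrix may couple the groups arbitrarily, and all covariance matrices are unknown. Uniform detection is possible if and only if each sample size exceeds the rank of the corresponding diagonal block of the hypothesis matrix. If it does so by a fixed factor, we determine the minimax rate for every such matrix. The rate is an explicit function of the rank and four combinatorial invariants. The main tool is an exactly unbiased estimator of the null mean of the Wald-type statistic. It also gives a test with asymptotically the power function of the known-covariance test, under no relation between sample sizes and number of groups.

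**Keywords:** Split-plot designs, different dimensions, Wald-type statistic, minimax testing, Wishart matrices.

## 1 Motivation and Introduction

Suppose one group of a study provides three laboratory values and another answers forty questions. Sattler and Pauly (2022) made such designs accessible in high dimension by replacing Kronecker hypotheses with arbitrary projection matrices $T$. Unlike the Kronecker class, their class of hypotheses is closed under a separate linear change of coordinates in each group. Their statistic $Q_N=N\bar X^\top T\bar X$, however, is not invariant under these changes. This raises the question of what can be detected if the alternative, too, is described without units, and how the answer depends on the blocks of $T$.

The natural invariant statistic is the Wald-type statistic. Friedrich et al. (2017) studied it for different but fixed dimensions and a fixed number of groups. Its null mean depends on all covariance matrices, and Welch (1951), James (1954) and Johansen (1980) correct for this by expansions in inverse sample sizes. The remainders of such expansions accumulate when there are many groups.

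For many groups, Akritas and Papadatos (2004) treat the univariate one-way layout, and Sattler and Pauly (2018) treat Kronecker hypotheses through $Q_N$. Anatolyev and Sølvsten (2023) recentre the unweighted $F$-statistic for many restrictions and leave Wald statistics as an open problem. Minimax rates under heteroscedasticity were obtained by Laurent et al. (2012) and Chhor et al. (2022) for known variances.

For block-diagonal $T$, the problem splits into independent Hotelling problems with known null laws. The difficulty lies in hypotheses that compare groups, where this structure is lost. To our knowledge, neither an exact correction nor the minimax rate was available for them.

Section 2 introduces the model and the question. Section 3 contains the results, which are illustrated in Section 4 and discussed in Section 5. All proofs are in the appendix.

## 2 Statistical Model and Hypotheses

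We observe independent vectors
$$X_{i,j}\sim\mathcal N_{d_i}(\mu_i,\Sigma_i),\qquad j=1,\dots,n_i,\quad i=1,\dots,a,$$
with unknown $\Sigma_i\succ0$. The hypothesis is $\mathcal H_0:T\mu=0$, where $T=(T_{ij})$ is an orthogonal projection of rank $r\ge1$ with blocks of size $d_i\times d_j$.

Let $H=(H_1,\dots,H_a)$ have $r$ rows and the same kernel as $T$, and let $U_i$ be the range of $H_i$. For a set $I$ of groups put
$$\rho(I)=\operatorname{rank}(T_{ij})_{i,j\in I}=\dim\sum_{i\in I}U_i,\qquad \rho_i=\operatorname{rank}T_{ii}.$$
Groups with $\rho_i=0$ are irrelevant and are dropped. With $M_i=H_i\Sigma_iH_i^\top/n_i$ and $M=\sum_iM_i$, the squared Mahalanobis distance from the hypothesis is
$$\Delta=(H\mu)^\top M^{-1}H\mu=\min_{T\mu'=0}\sum_in_i(\mu_i-\mu_i')^\top\Sigma_i^{-1}(\mu_i-\mu_i').$$
Neither $\Delta$ nor $\rho$ depends on the coordinates used within the groups.

Fix $0<\alpha<\gamma<1$. The *detection threshold* $\Delta^*$ is the infimum of all $\delta$ for which some test has level $\alpha$ and has power at least $\gamma$ whenever $\Delta\ge\delta$. Both requirements must hold for all covariance matrices. If these were known, the threshold would be of order $\sqrt r$.

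The answer will involve the following invariants. Call a sequence of groups $i_1,\dots,i_k$ an *$h$-chain* if
$$\rho(\{i_1,\dots,i_j\})-\rho(\{i_1,\dots,i_{j-1}\})\ge\max(1,n_{i_j}-h),\qquad j=1,\dots,k.$$
So each group adds new restrictions, and its sample size exceeds their number by at most $h$. Let $a_h\le r$ be the greatest length of an $h$-chain, and put
$$R=a_1^2+a_2+a_3^{2/3}+\sqrt{a_4\log(1+a_4)}+\sqrt r.$$

## 3 Test statistics and their asymptotics

Suppose $n_i>\rho_i$ for all $i$, and write $\nu_i=n_i-1$. Define $\hat M_i$ and $\hat M$ by inserting the empirical covariance matrices. Then $\hat M$ is almost surely invertible, and the Wald-type statistic is
$$W=(H\bar X)^\top\hat M^{-1}H\bar X.$$

Its centring rests on an identity for Wishart matrices. Let $e_j(A)$ be the $j$-th elementary symmetric function of the eigenvalues of $A$, and put
$$p_m(A)=\sum_{j=1}^m e_j(A)\Big/\binom mj.$$

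**Lemma 3.1.** *Let $m\ge d$, $S\sim\mathcal W_d(m+2,I)$ and $S'\sim\mathcal W_d(m,I)$. For every $B\succeq0$,*
$$\mathbb E\operatorname{tr}(S+B)^{-1}=\mathbb E\,p_m\big(S'(S'+B)^{-1}\big).$$

In our model the trace on the left involves the unknown $\Sigma_i$, whereas the eigenvalues on the right are observable.

Let $1\ge\kappa_{i,1}\ge\dots\ge\kappa_{i,\rho_i}>0$ be the nonzero eigenvalues of $\hat M^{-1}\hat M_i$. Over all groups they sum to $r$. Put $\omega_{i,l}=1/\kappa_{i,l}-1$ and $\Omega_i=\operatorname{diag}(\omega_{i,l})_l$. Let $V_i$ be the leading $\rho_i\times\rho_i$ block of a uniformly random projection of rank $n_i-3$ in $\mathbb R^{\nu_i}$. Averaging over $V_i$ only, define
$$\psi_i=\mathbb E_{V_i}\,p_{n_i-3}\big(V_i(V_i+\Omega_i)^+\big),\qquad \Psi=\sum_i\nu_i\psi_i,$$
with $\psi_i=0$ if $n_i\le3$. For $\rho_i=1$ and $n_i\ge4$ this reads
$$\psi_i=\frac12\int_0^1\frac{\kappa_{i,1}\,u^{(n_i-3)/2}}{1-\kappa_{i,1}+\kappa_{i,1}u}\,du.$$
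In this scalar case the device is akin to Sinha's (1985) unbiased variance estimator for the Graybill–Deal mean.

**Theorem 3.2.** *If $n_i\ge\rho_i+3$ for all $i$, then $\mathbb E\Psi=\mathbb E_{\mathcal H_0}W$ for all covariance matrices.*

The condition cannot be weakened in general, since otherwise $\mathbb E_{\mathcal H_0}W=\infty$ for block-diagonal $T$. The theorem leads to the test
$$\varphi=\mathbb 1\{W-\Psi+r>\chi^2_{r;1-\alpha}\}.$$

**Theorem 3.3.** *Along every sequence of designs and hypotheses with $\max_i\rho_i/n_i\to0$,*
$$\sup_{\mu,\Sigma_1,\dots,\Sigma_a}\Big|\mathbb E\varphi-\mathbb P\big(\chi^2_r(\Delta)>\chi^2_{r;1-\alpha}\big)\Big|\to0.$$

Thus $\varphi$ has asymptotic level $\alpha$ and the power function of the $\chi^2$-test that knows all covariance matrices. The number of groups may grow arbitrarily fast.

The smallest groups need one more term. For $t\ge1$ let $L(b)=\log_+\frac1{b+1/t}$. Put $\ell_i=\frac{n_i-2}2L(\omega_{i,n_i-2})$ if $1\le n_i-2\le\rho_i$, and $\ell_i=0$ otherwise. Let $\Psi_t=\Psi+\sum_i\nu_i\ell_i$.

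**Theorem 3.4.**

*a) $\Delta^*<\infty$ if and only if $n_i>\rho_i$ for all $i$.*

*b) Let $\varepsilon>0$ and*
$$n_i\ge(1+\varepsilon)\rho_i\quad\text{for all }i.\tag{1}$$
*There are $c,K>0$, depending only on $\varepsilon,\alpha,\gamma$, such that for every $T$*
$$cR\le\Delta^*\le K^3R.$$
*The upper bound is attained by $\mathbb 1\{W-\Psi_t>t\}$ with $t=KR$.*

**Remark 3.5.**

1) Theorem 3.4 holds in finite samples. The dimensions $d_i$ enter only through ranks.

2) If the $\rho_i$ are bounded, $n_i>\rho_i$ implies (1) with a fixed $\varepsilon$. The theorem then covers all sample sizes.

3) Part a) does not conflict with the results on $Q_N$, whose power depends on the Euclidean length of $T\mu$. It shows that for $\rho_i\ge n_i$ no guarantee in terms of $\Delta$ alone is possible.

## 4 Examples

**Group averages.** Compare the averages of the $d_i$ repeated measurements across $a\ge2$ groups of common size $n$. Then $\rho_i=1$, whatever the dimensions, and Theorem 3.3 only needs $n\to\infty$. Moreover, $a_h=a-1$ for $h\ge n-1$ and $a_h=0$ otherwise. This gives:

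| $n$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| order of $\Delta^*$ | $\infty$ | $a^2$ | $a$ | $a^{2/3}$ | $\sqrt{a\log a}$ | $\sqrt a$ |

**Kronecker hypotheses.** Let $T=T_W\otimes T_S$ with $s=\operatorname{rank}T_S$ fixed and $n_i\equiv n$. Every increment of $\rho$ is $0$ or $s$. The same table applies, with $n-s+1$ in place of $n$ and $1+\operatorname{rank}T_W$ in place of $a$.

**Off-diagonal blocks matter.** Take $d_i=2$ and $n_i=3$. For equality of the mean vectors, $\rho_i=2$ and $\Delta^*\asymp a^2$. Now test instead that all first coordinates of the $\mu_i$ vanish and that the second coordinates sum to zero. Again $\rho_i=2$ and $r\asymp a$. But here $a_1=1$ and $a_2=a$, so $\Delta^*\asymp a$.

## 5 Conclusion

The null mean of the Wald-type statistic can be estimated without bias for arbitrary hypotheses between groups of different dimensions. The recentred statistic attains the minimax rate of each individual hypothesis. Up to constants, the cost of unknown covariance matrices is described by $a_1,\dots,a_4$.

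The results assume normality, and we have not run simulations. The constant $K$ is not optimized, so $\varphi$ is the test intended for applications. If some $\rho_i\to\infty$ with $n_i/\rho_i\downarrow1$, we show that $\Delta^*$ is finite but do not determine its order.

## 6 Appendix

### 6.1 Notation and standard facts

Until Section 6.5 we assume (1). For a single design with all $n_i>\rho_i$ this is no restriction. Constants $C$ and $O(\cdot)$ depend only on $\varepsilon$. With $g_i=n_i-\rho_i$ we have $n_i\le(1+1/\varepsilon)g_i$. In particular, $g_i\le4$ implies $n_i\le n_0:=4+4/\varepsilon$.

Choose $H$ such that $M=I$, and write $M_i=\Gamma_i\Gamma_i^\top$ with $\Gamma_i\in\mathbb R^{r\times\rho_i}$. Then
$$H\bar X=z+\xi,\qquad |z|^2=\Delta,\qquad \hat M_i=\nu_i^{-1}\Gamma_iS_i\Gamma_i^\top,$$
where $\xi\sim\mathcal N_r(0,I)$ and the $S_i\sim\mathcal W_{\rho_i}(\nu_i,I)$ are independent. Block inversion gives
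$$G_i:=\nu_i^{-1}\Gamma_i^\top\hat M^{-1}\Gamma_i=(S_i+B_i)^{-1},\qquad \operatorname{tr}\hat M^{-1}=\sum_i\nu_i\operatorname{tr}G_i.\tag{2}$$
Here $B_i\succeq0$ is a Schur complement of $\nu_i\sum_{j\ne i}\hat M_j$. It is therefore a monotone and homogeneous function of $(S_j)_{j\neq i}$, and its rank is constant. The $\omega_{i,l}$ are the eigenvalues of $S_i^{-1}B_i$.

For a single group we drop the index and write $d=\rho_i$, $m=n-3$ and $S=XX^\top$, with $X$ a standard Gaussian $d\times\nu$ matrix. The leading $j\times j$ block of $S$ satisfies
$$\mathbb P\big(\lambda_{\min}(S_{[j]})\le\nu x\big)\le\Big(\frac{e\nu\sqrt x}{n-j}\Big)^{n-j}\le(Cx)^{(n-j)/2}.\tag{3}$$
See Halko et al. (2011, Proposition A.3); for $j=1$ use Chernoff's bound.

### 6.2 Unbiasedness

**Proof of Lemma 3.1.** By monotone convergence we may assume $B\succ0$. Let $\partial$ be the matrix with entries $\frac12(1+\delta_{jk})\partial/\partial S_{jk}$. Cayley's identity for symmetric matrices (Caracciolo et al. 2013, Theorem 2.2) states that, for $|I|=|J|=k$,
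$$\det(\partial_{I,J})\det(S)^s=c_k(s)\det(S)^s\det\big((S^{-1})_{I,J}\big),\qquad c_k(s)=\prod_{l=0}^{k-1}(s+l/2).$$
Let $f_1=\det(S)^s$ and $f_2=\det(S+B)^u$, and let $\partial_k$ act on $f_k$ only. The product rule and expansion into complementary minors give
$$\begin{aligned}\operatorname{tr}\big[\operatorname{adj}(\partial)(f_1\,\partial f_2)\big]&=\tfrac{d}{dy}\det(\partial_1+y\partial_2)\big|_{y=1}f_1f_2\\&=\det(S)^{s-1}f_2\sum_{j=1}^dj\,c_{d-j}(s)c_j(u)\,e_j\big(S(S+B)^{-1}\big).\end{aligned}$$
Divide by $u$ and let $u\to0$. Then $\partial f_2/u\to(S+B)^{-1}$ and $jc_j(u)/u\to j!\,2^{1-j}$.

Now integrate against $e^{-\operatorname{tr}S/2}$ over $S\succ0$. For large $s$, integration by parts has no boundary terms and replaces $\operatorname{adj}(\partial)$ by $2^{1-d}I$. Hence
$$\int\det(S)^s\operatorname{tr}(S+B)^{-1}e^{-\operatorname{tr}S/2}dS=\sum_jj!\,2^{d-j}c_{d-j}(s)\int\det(S)^{s-1}e_j\big(S(S+B)^{-1}\big)e^{-\operatorname{tr}S/2}dS.$$
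Both sides are analytic for $\operatorname{Re}s>0$, so we may take $s=(m+1-d)/2$. Then $2^{d-j}c_{d-j}(s)=(m-j)!/(m-d)!$. The two Wishart normalizing constants have ratio $\mathbb E\det S'=m!/(m-d)!$, which gives the claim. ∎

**Proof of Theorem 3.2.** Form $S'$ from the first $m$ columns of $X$. Then $S'=S^{1/2}VS^{1/2}$, where $V$ has the orthogonally invariant law of Section 3 and is independent of $S$. So, for any $m\ge1$,
$$\psi=\mathbb E\big[p_m(S'(S'+B)^+)\mid S,B\big].\tag{4}$$
If $g\ge3$, Lemma 3.1 yields $\mathbb E[\psi\mid B]=\mathbb E[\operatorname{tr}G\mid B]$. Now use (2) and $\mathbb E_{\mathcal H_0}W=\mathbb E\operatorname{tr}\hat M^{-1}$. ∎

### 6.3 Fluctuations

**Lemma 6.1.** *For $1\le h\le4$,* $\;\sum_{i:\,1\le n_i-h\le\rho_i}\kappa_{i,n_i-h}\le n_0a_h$.

**Proof.** Let $U$ be the sum of the $U_i$ along a longest $h$-chain, so $\dim U\le n_0a_h$. Use coordinates in which $\hat M=I$, and let $P_U$ be the orthogonal projection onto $U$.

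Let $k=n_i-h\in[1,\rho_i]$. Since the chain cannot be extended, $U\cap U_i$ has codimension less than $k$ in $U_i$. So $U$ contains a unit vector from the span of the top $k$ eigenvectors of $\hat M_i$. Hence $\kappa_{i,k}\le\operatorname{tr}(P_U\hat M_i)$. These traces sum to at most $\dim U$. ∎

For a locally Lipschitz $f(S_1,\dots,S_a)$, let $|\nabla f|$ be its largest derivative in the directions $\dot S_i=S_i^{1/2}A_iS_i^{1/2}$, where $A=\bigoplus_iA_i$ is symmetric and $\|A\|_F\le1$.

**Lemma 6.2.** $\operatorname{Var}f\le C\max_i(\rho_i/g_i)\,\mathbb E|\nabla f|^2$.

**Proof.** By the Efron–Stein inequality it suffices to treat one group and to add the conditional variances over the $d$ rows of $X$. Fix all rows except the $l$-th. Then $f$ depends on the projection $w$ of this row onto the span of the others, and on its distance $y\sim\chi_g$ from that span. These are independent, and $w$ is standard Gaussian.

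The law of $\log y$ is log-concave with variance at most $C/g$, so its Poincaré constant is at most $C/g$ (Bobkov 1999). Let $\bar f(w)=\mathbb E[f\mid w,\,y^2\ge g/4]$. The event $y^2\ge g/4$ has probability at least $1/2$. Using the Gaussian Poincaré inequality for $\bar f$, we get
$$\mathbb E(f-\bar f)^2\le3\,\mathbb E\operatorname{Var}(f\mid w)\le\frac Cg\mathbb E\,y^2(\partial_yf)^2,\qquad \operatorname{Var}\bar f\le\frac8g\mathbb E\,y^2|\partial_wf|^2.$$
Since $(S^{-1})_{ll}=y^{-2}$, moving the row at speed $y$ corresponds to $\|A\|_F\le2$. So each row contributes at most $(C/g)\mathbb E|\nabla f|^2$. ∎

We also need a derivative bound. Let $V\succeq0$, $\Omega=\operatorname{diag}(\omega_l)\succeq0$ and $Y=(V+\Omega)^+$. If $\omega_l>0$, then
$$0\le-\nu\,\partial_{\omega_l}p_m(VY)\le C(YVY)_{ll}\le C\min\big(Y_{ll},\,V_{ll}\omega_l^{-2}\big),\qquad Y_{ll}\le\omega_l^{-1}.\tag{5}$$
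Indeed, the eigenvalues of $VY$ lie in $[0,1]$ and decrease in $\omega_l$, and their sum has derivative $-(YVY)_{ll}$. The partial derivatives of $\nu p_m$ in these eigenvalues are nonnegative and largest at $(1,\dots,1)$. There they equal $\nu(m+1)/((g-1)(g-2))\le C$ if $g\ge3$. If $g\le2$, they are bounded because $n\le n_0$. The remaining bounds follow from $V,\Omega\preceq V+\Omega$ and
$$V^{1/2}Y\Omega=(I-V^{1/2}YV^{1/2})V^{1/2}.$$

Put $\tau_t=\operatorname{tr}\min(\hat M^{-1},t)$, the minimum being applied to eigenvalues.

**Lemma 6.3.** *We have $|\nabla\tau_t|^2\le\operatorname{tr}\min(\hat M^{-1},t)^2$, also for $t=\infty$, and $|\nabla\Psi_t|\le C(\sqrt r+a_2)$.*

**Proof.** Let $\mathcal X$ have the blocks $\nu_i^{-1/2}\Gamma_iS_i^{1/2}$. Then $\hat M=\mathcal X\mathcal X^\top$ has derivative $\mathcal XA\mathcal X^\top$. So $|\nabla\operatorname{tr}f(\hat M)|\le\|\hat Mf'(\hat M)\|_F$, which proves the first claim.

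Call a group *critical* if $1\le n-2\le d$ and $\omega_{n-2}\le1$. By Lemma 6.1 there are at most $2n_0a_2$ such groups. Monotonicity and homogeneity of $B$ give $|\dot\omega_l|\le2\omega_l$. By (5) and the definition of $L$, each critical group contributes at most $C$ to $|\nabla\Psi_t|$.

For any other group, $\ell$ vanishes locally, and we may assume $m\ge1$. Put $F_l=\nu\,\partial\psi/\partial\kappa_l$, with $F_l=0$ for the constant eigenvalues $\kappa_l=1$. We claim that
$$|F_l|\le C\quad(\omega_l>1),\qquad |F_l|\le C\omega_l^{-1/2}\quad(0<\omega_l\le1).\tag{6}$$
The first bound follows from (5), since $|d\omega/d\kappa|=(1+\omega)^2$.

For the second, let $j=\#\{l:\omega_l\le1\}$, so $j\le m$, and let $v=\lambda_{\min}(V_{[j]})$. Split a vector $y=y'+y''$ after coordinate $j$. Since $V\preceq I$, we have $\sqrt v|y'|\le|V^{1/2}y|+|y''|$. Hence $V+\Omega\succeq vI/3$, so $V+\Omega\succeq(vI+\Omega)/4$ and $Y_{ll}\le4/(v+\omega_l)$.

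Moreover $v\ge\det V_{[j]}$. This is a Wilks variable, namely a product of independent $\mathrm{Beta}(k/2,1)$ variables with $k=m-j+1,\dots,m$. Its square root is $\mathrm{Beta}(m-j+1,j)$, the law of the $(m-j+1)$-th smallest of $m$ uniform variables. So
$$\mathbb P(v\le x)\le\frac{m\sqrt x}{m-j+1}\le C\sqrt x.$$
This gives $\mathbb E_V(v+\omega_l)^{-1}\le C\omega_l^{-1/2}$ and proves (6).

The $\kappa_{i,l}$ are the eigenvalues of the diagonal blocks of the projection $P=\mathcal X^\top\hat M^{-1}\mathcal X$, and
$$2\dot P=(I-P)AP+PA(I-P).$$
The noncritical groups contribute $\operatorname{tr}(F\dot P)$. Here $F$ is block diagonal, with eigenvalues $F_{i,l}$ on the corresponding eigenvectors of $P_{ii}$. Split $F=F'+F''$ according to $\kappa_{i,l}<1/2$ or $\kappa_{i,l}\ge1/2$. Then
$$|\operatorname{tr}(F\dot P)|\le\|PF'\|_F+\|F''(I-P)\|_F.$$
By (6) and $1-\kappa\le\omega$, the squares of these norms are at most $C\sum\kappa_{i,l}$ and $C\,\#\{\kappa_{i,l}\ge1/2\}$. Both are $O(r)$. ∎

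**Proof of Theorem 3.3.** Let $\zeta=\max_i\rho_i/n_i\le1/10$. Then $a_2=0$, $\Psi_t=\Psi$, and we may take $\varepsilon=1$. The inverse Wishart moments
$$\mathbb E(S/\nu)^{-1}=\frac{\nu}{g-2}I,\qquad \mathbb E(S/\nu)^{-2}=\frac{\nu^2(\nu-1)}{(g-1)(g-2)(g-4)}I$$
are at most $(1+C\zeta)I$. As $\sum\Gamma_i\Gamma_i^\top=I$, Jensen's operator and trace inequalities give $I\preceq\mathbb E\hat M^{-1}\preceq(1+C\zeta)I$ and $\mathbb E\operatorname{tr}\hat M^{-2}\le(1+C\zeta)r$.

Put $Z=\hat M^{-1}-I$. Then $\mathbb E\|Z\|_F^2\le C\zeta r$. The inequality $|x^{-1}-1|\le\sqrt\zeta/x+(x^{-1}+x-2)/\sqrt\zeta$ also gives $\mathbb E\,z^\top|Z|z\le C\sqrt\zeta\Delta$. Now
$$W-\Psi+r-|z+\xi|^2=(\xi^\top Z\xi-\operatorname{tr}Z)+(\operatorname{tr}\hat M^{-1}-\Psi)+2z^\top Z\xi+z^\top Zz.$$
The second bracket is centred by Theorem 3.2 and has variance $O(\zeta r)$ by Lemmas 6.2 and 6.3. Also $2|Zz|\le\|Z\|_F+z^\top|Z|z$. So the left side has absolute mean at most $C\sqrt\zeta(\sqrt r+\Delta)$.

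Take any sequence of parameters and pass to subsequences. If $\Delta/\sqrt r\to\infty$, both rejection probabilities tend to one. If $\Delta/\sqrt r$ is bounded, the error is $o_P(\sqrt r)$. In that case $(|z+\xi|^2-r)/\sqrt r$ has a continuous limit law along a further subsequence. As $|z+\xi|^2\sim\chi^2_r(\Delta)$, the claim follows. ∎

### 6.4 The upper bound

Consider one group with $B$ fixed, and let $b_1\le\dots\le b_d$ be the eigenvalues of $B$. For $0<x\le1$ put
$$\theta_j=\frac{\nu}{\nu+b_j},\qquad \mathcal E(x)=\sum_{j=1}^d\theta_j\,x^{\min(n-j,5)/2},$$
$$w(x)=\sup_{0\preceq\Xi\preceq G}\Big\{\nu\min(x\operatorname{tr}\Xi,1)-\tfrac12\operatorname{tr}(S\Xi)\Big\}.$$
With $\lambda=\min(1,\lambda_{\min}(S/\nu))$ we have
$$\nu\operatorname{tr}G\le\lambda^{-1}\sum_j\theta_j,\qquad \kappa_j\ge\lambda\theta_j.\tag{7}$$
By (3), $\mathbb E\lambda\ge1/C$, so $\theta_j\le C\,\mathbb E[\kappa_j\mid B]$. Lemma 6.1 therefore gives
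$$\sum_i\mathbb E\,\mathcal E_i(x)\le C\Phi(x),\qquad \Phi(x):=\sum_{h=1}^4a_hx^{h/2}+rx^{5/2}.\tag{8}$$

**Lemma 6.4.** *For fixed $B$, $0<x\le1$ and $t\ge n_0$:*

*a) $\mathbb E\,w(x)\le C\mathcal E(x)$;*

*b) $\nu\,|\mathbb E\min(\operatorname{tr}G,t)-\mathbb E(\psi+\ell)|\le Ct\,\mathcal E(1/t)$.*

**Proof.** First let $g\ge5$. By (3), $\mathbb E[\lambda^{-1};\lambda\le2x]\le Cx^{3/2}$. Since $w(x)=0$ for $\lambda>2x$, part a) follows from (7). By Lemma 3.1 the left side of b) equals $\nu\mathbb E(\operatorname{tr}G-t)_+$. As $\operatorname{tr}G>t$ forces $\lambda<1/t$, part b) follows in the same way.

Now let $g\le4$, so that $n\le n_0$. By rotation and approximation we may take $B$ diagonal and positive definite.

*Part a).* For $0<u\le1$, let $\mathcal A(x,u)$ be the event that some unit vector $y$ satisfies
$$y^\top Sy\le2\nu x,\qquad y^\top By\le x/u.$$
Every admissible $\Xi$ is a sum of $d$ matrices $y_ly_l^\top$ with $y_l^\top(S+B)y_l\le1$. If $w(x)>d\nu u$, subadditivity yields a $y_l$ with $x|y_l|^2>u$ and $y_l^\top Sy_l\le2\nu x|y_l|^2$. So $\mathcal A(x,u)$ occurs.

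Let $j=\#\{l:ub_l\le4\}$. On $\mathcal A(x,u)$, the last $d-j$ coordinates of $y$ have squared norm at most $x/4$. Hence $j\ge1$ and
$$\lambda_{\min}(S_{[j]})\le Cx(1+\|X''\|^2),$$
where $X''$ consists of the last $d-j$ rows of $X$ and is independent of $S_{[j]}$. By (3), $\mathbb P(\mathcal A(x,u))\le Cx^{(n-j)/2}$. The values of $u$ leading to a given $j$ have measure at most $\min(1,4/b_j)\le5\theta_j$. Thus $\int_0^1\mathbb P(\mathcal A(x,u))\,du\le C\mathcal E(x)$, which proves a).

For $s\ge d$, the event $\operatorname{tr}G>s$ implies $\mathcal A(d/s,u)$ for all $u\le1$. So we also have
$$\mathbb P(\operatorname{tr}G>s)\le C\mathcal E(1/s).\tag{9}$$

*Part b).* Write $f(B)=\mathbb E\min(\operatorname{tr}G,t)$ and $p(B)=\mathbb E\psi\le C$. For $g\ge3$, Lemma 3.1 gives $p-f=\int_t^\infty\mathbb P(\operatorname{tr}G>s)\,ds$, and (9) applies.

Let $g\le2$. We have $b_j/\lambda_{\max}(S)\le\omega_j\le b_j/\lambda_{\min}(S)$. So $|L(\omega_j)-L(b_j)|$ is at most $\|\log S\|$, and at most $\lambda_{\max}(S)/b_j$ if $b_j\ge1$. Its mean is therefore $O(\theta_j)$, and it suffices to prove
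$$\big|f(B)-p(B)-\tfrac{n-2}2L(b_{n-2})\big|\le Ct\,\mathcal E(1/t).\tag{10}$$
For $n=2$ the $L$-term is absent.

Let $B^-,S^-$ arise by deleting the last row and column, and let $G^-=(S^-+B^-)^{-1}$. This corresponds to $b_d\to\infty$ and raises $g$ by one. With $s=(S_{ld})_{l<d}$, block inversion gives
$$0\le\operatorname{tr}G-\operatorname{tr}G^-\le(1+|G^-s|^2)/b_d,\qquad \mathbb E\big[|G^-s|^2\mid S^-\big]\le\operatorname{tr}G^-.$$
Together with (4), and (5) applied to $(S',B)$, this yields
$$0\le f(B)-f(B^-)\le\mathbb E\min\Big(t,\frac{1+\operatorname{tr}G^-}{b_d}\Big),\qquad 0\le p(B)-p(B^-)\le\frac C{b_d}.\tag{11}$$
There are four cases.

*Case $g=2$, $b_d\ge1$.* Here $\mathbb E\operatorname{tr}G^-\le C$, and hence $\mathbb E\operatorname{tr}G\le C$. Both differences in (11) are $O(\theta_d)$, and $L(b_d)=0$. So (10) follows from the case $g=3$.

*Case $g=2$, $b_d<1$.* As $\theta_d\ge1/2$, it suffices to show $f(B)=\frac d2L(b_d)+O(1)$. The density of $S$ is proportional to $e^{-\operatorname{tr}S/2}$. Hence $S=S_0+\eta I$, where $\eta=\lambda_{\min}(S)$ is exponential with rate $d/2$ and independent of $S_0$. With $\tilde B=B+(d/t)I$, lack of memory gives
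$$\mathbb E\operatorname{tr}(S+\tilde B)^{-1}=\mathbb E[\min(\operatorname{tr}G,t)\mid\eta\ge d/t]=f(B)+O(1).$$
Integration by parts in $\eta$ shows that the left side equals
$$\tfrac d2\,\mathbb E\big[\log\det(S+\tilde B)-\log\det(S_0+\tilde B)\big].$$
The first logarithm has mean $O(1)$, since $\|\tilde B\|\le2$. Let $y$ be the uniformly distributed unit null vector of $S_0$, and $\det'S_0$ the product of its nonzero eigenvalues. Then
$$\|\tilde B\|\,y_d^2\det{}'S_0\le\det(S_0+\tilde B)\le\|\tilde B\|(\|S\|+2)^{d-1}.$$
All random factors have integrable logarithms. So the second logarithm has mean $\log\|\tilde B\|+O(1)=-L(b_d)+O(1)$, as required.

*Case $g=1$, $b_d<1$.* By (9), all terms on the left of (10) are $O(\sqrt t)$, while $t\mathcal E(1/t)\ge\sqrt t/2$.

*Case $g=1$, $b_d\ge1$.* Inequality (10) is already known for $B^-$. If $d=1$ or $b_{d-1}\ge1$, then $\mathbb E\operatorname{tr}G^-\le C$ by the first case, and the differences in (11) are $O(\theta_d)$. Otherwise $\mathbb P(\operatorname{tr}G^->s)\le C/s$ bounds them by
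$$C\log(2tb_d)/b_d\le C(\theta_{d-1}+\theta_d\sqrt t)\le Ct\,\mathcal E(1/t).\qquad∎$$

**Proof of the upper bound in Theorem 3.4.** Let $\Pi_x$ be the spectral projection of $\hat M$ for $(0,x]$.

*Small eigenvalues.* Take $\Xi_i=(x\nu_i)^{-1}\Gamma_i^\top\Pi_x\Gamma_i\preceq G_i$. Then $x\operatorname{tr}\Xi_i\le1$, $\sum_i\nu_ix\operatorname{tr}\Xi_i=\operatorname{tr}\Pi_x$ and $\sum_i\operatorname{tr}(S_i\Xi_i)\le\operatorname{tr}\Pi_x$. So $\operatorname{tr}\Pi_x\le2\sum_iw_i(x)$. By Lemma 6.4 and (8),
$$\mathbb E\operatorname{tr}\Pi_x\le C\Phi(x).\tag{12}$$
Consequently
$$v_t:=\mathbb E\operatorname{tr}\min(\hat M^{-1},t)^2\le r+C\int_{1/t}^1\frac{\Phi(x)}{x^3}dx\le C\big(a_1t^{3/2}+a_2t+a_3t^{1/2}+a_4\log t+r\big).$$

*Bias.* Now take $x=1/t$ and $\Xi_i=\nu_i^{-1}\Gamma_i^\top\hat M^{-1}\Pi_x\Gamma_i\preceq G_i$. Then $\sum_i\operatorname{tr}(S_i\Xi_i)=\operatorname{tr}\Pi_x$, so
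$$\sum_i\nu_i\min(\operatorname{tr}\Xi_i,t)\le t\Big(\tfrac12\operatorname{tr}\Pi_x+\sum_iw_i(x)\Big).$$
Also $\operatorname{tr}(G_i-\Xi_i)\le t$ and $\sum_i\nu_i\operatorname{tr}(G_i-\Xi_i)=\tau_t-t\operatorname{tr}\Pi_x$. Hence
$$\Big|\tau_t-\sum_i\nu_i\min(\operatorname{tr}G_i,t)\Big|\le t\Big(\operatorname{tr}\Pi_x+\sum_iw_i(x)\Big).$$
Lemma 6.4, (8) and (12) now give $|\mathbb E\tau_t-\mathbb E\Psi_t|\le Ct\,\Phi(1/t)$.

*Level.* Let $t=KR$ with $K\ge n_0$. We have $a_4\le r\le R^2$. Distinguishing $R\le1+a_4$ from $R>1+a_4$ shows that $a_4\log R\le R^2$. Therefore $\Phi(1/t)\le5K^{-1/2}$ and $v_t\le CK^{-1/2}t^2$. By Lemmas 6.2 and 6.3,
$$\mathbb E|\tau_t-\Psi_t|\le C\big(t\Phi(1/t)+\sqrt{v_t}+R\big)\le CK^{-1/4}t.$$
On $\{\Pi_{1/t}=0\}$, the variable $\xi^\top\hat M^{-1}\xi$ has conditional mean $\tau_t$ and conditional variance $2\operatorname{tr}\min(\hat M^{-1},t)^2$. So, with probability at least $1-CK^{-1/4}$,
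$$\hat M^{-1}\preceq tI\qquad\text{and}\qquad|\xi^\top\hat M^{-1}\xi-\Psi_t|\le t.\tag{13}$$
For large $K$ the test therefore has level $\alpha$.

*Power.* Let $\Delta\ge K^2t$ and $s=z^\top\hat M^{-1}z$. Since $s\ge\Delta^2/z^\top\hat Mz$ and $\mathbb E\,z^\top\hat Mz=\Delta$, we have $\mathbb P(s<Kt)\le1/K$. If $s\ge Kt$ and $\hat M^{-1}\preceq tI$, the cross term $2z^\top\hat M^{-1}\xi$ has conditional variance at most $4ts$. It then exceeds $s/2$ in modulus with probability at most $16/K$.

Outside these exceptional events, (13) gives $W-\Psi_t\ge s/2-t>t$. So the power is at least $\gamma$ for large $K$. This also proves the "if" part of a). ∎

### 6.5 The lower bound

We use the second moment method (Ingster and Suslina 2003). If the likelihood ratio of a mixture of alternatives has second moment at most $1+\eta$ under the null, the average power of a level $\alpha$ test is at most $\alpha+\sqrt\eta$.

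**The term $\sqrt r$.** With known covariance matrices, the problem contains that of testing $z=0$ from $z+\xi$. The uniform prior on $\{\pm\sqrt{\delta/r}\}^r$ has second moment $\cosh(\delta/r)^r\le e^{\delta^2/2r}$. So $\Delta^*\ge c\sqrt r$.

**Reduction along a chain.** Fix $h\in\{0,\dots,4\}$ and a longest $h$-chain, labelled $1,\dots,a_h$. Put $k_j=\max(1,n_j-h)$. By the chain property there are subspaces $F_j\subset\mathbb R^{d_j}$ of dimension $k_j$ such that $H$ is injective on $\bigoplus_jF_j$.

Consider an auxiliary experiment in which group $j$ has $k_j+h\ge n_j$ independent observations $(x,y)\in\mathbb R^{k_j-1}\times\mathbb R\cong F_j$, where
$$x\sim\mathcal N(0,I),\qquad y\mid x\sim\mathcal N(\eta_j+\beta_j^\top x,\sigma_j^2).$$
Put $\delta_j=n_j\eta_j^2/\sigma_j^2$. Keep $n_j$ of these observations, fill the remaining groups with zeros, and add independent $\mathcal N(0,uI)$ noise to every vector. This produces data from our model, and $\Delta\to\sum_j\delta_j$ as $u\to0$.

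Let $\delta>\Delta^*$. By weak compactness of the set of tests, the auxiliary experiment has a test of level $\alpha$ for $\eta_1=\dots=\eta_{a_h}=0$ with power at least $\gamma$ whenever $\sum_j\delta_j>\delta$.

The maps $y\mapsto c_jy+b_j^\top x$ with $c_j>0$ preserve all $\delta_j$. They form a solvable, hence amenable, group. By the Hunt–Stein theorem (Lehmann and Romano 2005, Section 8.5; Bondar and Milnes 1981), the test can be taken invariant.

An invariant test depends only on the $x$'s and, in each group, on the direction of the residual of $y$ after regression on $x$ without intercept. Given the $x$'s, this is the direction of an $\mathcal N_{h+1}(z_j,I)$ vector, where $z_j$ is linear in $\eta_j/\sigma_j$ and $|z_j|^2\le5\delta_j$. In polar coordinates, its density with respect to the uniform law is at most
$$C\int_0^\infty s^he^{-(s-|z_j|)^2/2}\,ds\le C(1+\delta_j)^{h/2}.\tag{14}$$

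**The case $h=0$.** If $n_i\le\rho_i$ for some $i$, then $a_0\ge1$. The directions are signs, and they are uniform after averaging over $\pm\eta_j$. So the average power is at most $\alpha<\gamma$, however large the $\delta_j$ are. Hence $\Delta^*=\infty$, which completes part a).

**The cases $1\le h\le4$.** We may assume that $a_h$ is large, since otherwise the bound $c\sqrt r$ suffices. Draw the $\delta_j$ independently, equal to $s_q\ge1$ with probability $\pi_q$ and zero otherwise. The integral of a product of two densities is at most the smaller of their suprema. So, by (14), the second moment is at most
$$\exp\Big(Ca_h\sum_{q,q'}\pi_q\pi_{q'}\min(s_q,s_{q'})^{h/2}\Big).$$

For $h\le3$, use the single value $ca_h^{2/h}$ with probability $J/a_h$. It occurs at least once with probability at least $1-e^{-J}$, and the exponent is $CJ^2c^{h/2}$. Taking $J$ large and then $c$ small gives $\Delta^*\ge ca_h^{2/h}$.

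For $h=4$, let $q_0=\lfloor\frac14\log_2a_4\rfloor$, and use $s_q=2^q$ and $\pi_q=c\,2^{-q}(a_4q_0)^{-1/2}$ for $q=1,\dots,q_0$. The exponent is
$$Cc^2q_0^{-1}\sum_{q,q'}2^{-|q-q'|}\le3Cc^2.$$
The sum $\sum_j\delta_j$ has mean $c\sqrt{a_4q_0}$ and variance $O(a_4^{3/4})$. For small $c$ this gives $\Delta^*\ge\frac c2\sqrt{a_4q_0}$.

Each of the five terms of $R$ is thus a lower bound up to a constant, which proves Theorem 3.4. ∎

## References

Akritas, M. G. and Papadatos, N. (2004). Heteroscedastic one-way ANOVA and lack-of-fit tests. *J. Amer. Statist. Assoc.* 99.

Anatolyev, S. and Sølvsten, M. (2023). Testing many restrictions under heteroskedasticity. *J. Econometrics* 236; arXiv:2003.07320.

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* 27.

Bondar, J. V. and Milnes, P. (1981). Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups. *Z. Wahrsch. Verw. Gebiete* 57.

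Caracciolo, S., Sokal, A. D. and Sportiello, A. (2013). Algebraic/combinatorial proofs of Cayley-type identities for derivatives of determinants and pfaffians. *Adv. Appl. Math.* 50.

Chhor, J., Mukherjee, R. and Sen, S. (2022). Sparse signal detection in heteroscedastic Gaussian sequence models: sharp minimax rates. arXiv:2211.08580.

Friedrich, S., Brunner, E. and Pauly, M. (2017). Permuting longitudinal data in spite of the dependencies. *J. Multivariate Anal.* 153.

Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness. *SIAM Rev.* 53.

Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

James, G. S. (1954). Tests of linear hypotheses in univariate and multivariate analysis when the ratios of the population variances are unknown. *Biometrika* 41.

Johansen, S. (1980). The Welch–James approximation to the distribution of the residual sum of squares in a weighted linear regression. *Biometrika* 67.

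Laurent, B., Loubes, J.-M. and Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electron. J. Stat.* 6.

Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer.

Sattler, P. and Pauly, M. (2018). Inference for high-dimensional split-plot-designs: a unified approach for small to large numbers of factor levels. *Electron. J. Stat.* 12.

Sattler, P. and Pauly, M. (2022). Inference for high-dimensional split-plot designs with different dimensions between groups. arXiv:2207.09382.

Sinha, B. K. (1985). Unbiased estimation of the variance of the Graybill–Deal estimator of the common mean of several normal populations. *Canad. J. Statist.* 13.

Welch, B. L. (1951). On the comparison of several mean values: an alternative approach. *Biometrika* 38.
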